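\documentclass[11pt, a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sigpi}{\sigma^2_\pi}
\newcommand{\Teff}{T_{\mathrm{eff}}}
\newcommand{\M}{\mathcal{M}}

\title{\textbf{The Cost of Attribution:\\ Variance Shares, Fork Sampling,\\ and the Effective Horizon}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent's return varies because of its own choices and because of its environment. We determine, up to logarithmic factors, how many rollouts it takes to tell the two apart, in an arbitrary MDP with resets and without a critic. The central object is the \emph{variance measure} $\nu$, which weights each step by the square of the change $\Delta$ that it causes in the value. We prove three results. (i) Steps can be sampled from $\nu$ without scanning a trajectory and without assuming that the value is monotone. With $N$ rollouts, the policy's share of the return variance, or the share of any other class of steps, is estimated to within
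$\widetilde O\big((N\Var R)^{-1/2}+\E_\nu\min\{1,(|\Delta|\sqrt N)^{-1}\}\big)$.
The horizon enters only through logarithms. (ii) This rate is minimax optimal for every profile of step sizes, against all adaptive branching schemes. (iii) For binary rewards with horizon $T$ and success probability $P\le\frac12$, the worst-case cost of accuracy $\varepsilon$ is $\widetilde\Theta((T+1/P)/\varepsilon^2)$, so the costs of length and of rare success add. On each instance, $T$ can be replaced by an \emph{effective horizon} that depends only on the total movement of the value.
\end{abstract}

\section{Introduction}

The variance of a terminal reward is a sum of contributions from single steps \cite{sobel}. Li \cite{li} studies the policy's contribution $\sigpi(s)=\Var_{a\sim\pi}[Q^\pi(s,a)]$ and calls the states where it is large critical forks. For an agent that uses tools, the environment contributes too. Li leaves open the sample cost of separating the two contributions, and singles this out as the main open problem of that framework. The same split has been studied as skill versus luck \cite{cloud,pan}, and related splits have recently been measured for agents \cite{admoni,sakib}.

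At a single step, the task is to estimate the variance of a conditional expectation, for which nested simulation is available \cite{sun}. Over a long horizon the steps that matter are not known in advance, and their positions change from one trajectory to the next. This raises two questions:

\begin{enumerate}[label=(Q\arabic*), leftmargin=*]
\item \textbf{Sampling.} How many rollouts does it take to draw a step with probability proportional to the variance it contributes?
\item \textbf{Attribution.} How many does it take to estimate the fraction of the variance that the policy contributes?
\end{enumerate}

Resampling at every position \cite{vineppo,bigelow} has a cost at least linear in the horizon. Bisection \cite{luo,phi4} is much cheaper, but it overlooks changes in value that cancel, so the steps it returns are a biased sample. We know of no earlier matching bounds for either question.

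Section~\ref{sec:setup} defines a rate $\rho(N)$. Section~\ref{sec:upper} attains it for both questions, with algorithms that know only the horizon and the budget. Section~\ref{sec:lower} shows that no algorithm answers (Q2) at a better rate. Section~\ref{sec:implications} evaluates the rate on standard structures.

\section{Setup: Return Variance as a Distribution over Steps}
\label{sec:setup}

Fix a policy $\pi$ in an MDP with countable state and action sets, a given initial state, horizon $T$, and terminal reward $R\in[0,1]$. The reward is part of the last state, and $v\triangleq\Var R>0$. Let $u_0,\dots,u_{2T}$ be the successive histories
\[
u_0=(s_0),\qquad u_1=(s_0,a_0),\qquad u_2=(s_0,a_0,s_1),\qquad\dots
\]
A \emph{step} is a pair $(u_t,u_{t+1})$. It belongs to the policy if $t$ is even and to the environment if $t$ is odd. The value $V(u_t)=\E[R\mid u_t]$ is a martingale. Its increments $\Delta_t=V(u_{t+1})-V(u_t)$ are orthogonal, so $\sum_t\E\Delta_t^2=v$. At a policy step, $\Delta_t$ is the advantage.

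A \emph{rollout} starts at $u_0$ or at any history seen earlier, and returns an independent continuation under $\pi$ with its reward. An algorithm may choose starting points adaptively. Its cost is the number of rollouts. Throughout, $N$ is the budget, $L=\log(2TN)$, and $c,C$ are positive absolute constants that may change from line to line.

\begin{definition}[Variance measure]
\label{def:nu}
The \emph{variance measure} is the probability measure on steps given by
\[
\nu(f)\;\triangleq\;\frac1v\sum_t\E\big[\Delta_t^2\,f(u_t,u_{t+1})\big].
\]
The \emph{policy share} is the mass of the policy steps, $\alpha\triangleq v^{-1}\sum_{t<T}\E[\sigpi(s_t)]$.
\end{definition}

Restricted to policy steps, $\nu$ picks a state in proportion to its occupancy times its policy variance. The share also measures room for improvement. By the policy gradient theorem, $\alpha v$ is the derivative of the expected reward along $\pi_\eta\propto\pi e^{\eta Q^\pi}$ at $\eta=0$.

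\begin{definition}[Attribution rate]
\label{def:rho}
Let $\chi_N(x)\triangleq\min\{x^2,|x|/\sqrt N\}$ and $\Gamma_N\triangleq\sum_t\E\chi_N(\Delta_t)$. The \emph{attribution rate} and the \emph{effective horizon} are
\[
\rho(N)\;\triangleq\;\min\Big\{1,\ \frac1{\sqrt{vN}}+\frac{\Gamma_N}{v}\Big\},
\qquad
\Teff\;\triangleq\;\Big(\frac1v\sum_t\E|\Delta_t|\Big)^2 .
\]
\end{definition}

We have $\Gamma_N/v=\E_\nu\min\{1,(|\Delta|\sqrt N)^{-1}\}\le\sqrt{\Teff/N}$. Thus $\rho$ charges each step the relative error that would remain if the \emph{whole} budget were spent on measuring that step alone. Merging consecutive steps cannot increase this charge by more than a constant factor:

\begin{lemma}[Coarsening]
\label{lem:coarse}
For all $i<j$, $\ \E\chi_N\big(V(u_j)-V(u_i)\big)\le4\sum_{i\le t<j}\E\chi_N(\Delta_t)$.
\end{lemma}

\begin{proof}
Appendix~\ref{app:coarse}. The inequality is of von Bahr--Esseen type \cite{vbe}.
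\end{proof}

\section{Attribution Does Not Require a Scan}
\label{sec:upper}

\subsection{Resampling Repairs Cancellation}

Suppose we hold a segment of a trajectory, drawn in proportion to the square of its change in value. Write that change as $X+Y$, where $X$ comes from the left half and $Y$ from the right half. We would like to move to the left half with weight $X^2$ and to the right half with weight $Y^2$. About $\log_2T$ such moves would give a sample from $\nu$.

This is the pattern of self-reducible sampling \cite{jvv} and of the search for heavy Fourier coefficients \cite{km}. Those methods estimate the mass of each half. Here that can cost order $T$ rollouts, because a short interval may carry mass $1/T$ through one rare jump. Keeping the segment already in hand avoids this cost, but never finds the paths with $Y=-X$. The following inequality lets us combine the two approaches.

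\begin{lemma}[Balance]
\label{lem:balance}
Let $X$ be a constant, $Y$ a bounded centered random variable, and $D$ an event on which $|X|\le|Y|$. Then
\[
X^2+\E[Y^2;D^c]\;\le\;\E[(X+Y)^2;D^c]+3\,\E[|XY|;D].
\]
\end{lemma}

\begin{proof}
Take expectations in $X^2+Y^2\one_{D^c}=(X+Y)^2\one_{D^c}+(X^2+2XY)\one_D-2XY$.
\end{proof}

Take $D$ to be the event that $|Y|$ is much larger than $|X|$. On $D$ we have $(X+Y)^2\approx Y^2$, so the right half in hand has almost the correct weight and can be kept. The remaining mass is the left side of the lemma. It involves only increments not much larger than $|X|$, so about $1/X^2$ fresh rollouts can regenerate it. The right side says how often this must be done. On $D$ it is needed only with probability of order $|X/Y|$, which keeps the expensive cases rare.

\subsection{One Sampler Serves Every Attribution}

\begin{theorem}[Fork sampling]
\label{thm:sample}
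There is an algorithm that is given only $T$ and $N$, uses at most $N$ rollouts, and returns a step or gives up. On every MDP, the law of its output is within total variation distance $CL^7\rho(N)$ of $\nu$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:sample}.
\end{proof}

The sampler's cost is random and heavy-tailed, since small steps are expensive to resolve. We therefore stop each run at a random time and reweight the runs that finish, as in randomized multilevel Monte Carlo \cite{rhee}. This answers (Q2) at the same rate.

\begin{theorem}[Attribution]
\label{thm:upper}
There is an algorithm that is given only $T$ and $N$, uses at most $N$ rollouts, and returns a finitely supported probability measure $\hat\nu$ on steps. On every MDP, for each fixed $f$ with values in $[0,1]$,
\[
\Prob\big(|\hat\nu(f)-\nu(f)|\le CL^7\rho(N)\big)\;\ge\;0.9 .
\]
In particular, $\widetilde O\big((\Teff+1/v)/\varepsilon^2\big)$ rollouts estimate the policy share to within $\varepsilon$.
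\end{theorem}

\begin{proof}
Appendix~\ref{app:upper}.
\end{proof}

\section{No Branching Scheme Does Better}
\label{sec:lower}

The hard instances are built from a \emph{hidden walk} with $n$ rounds, step size $d$, and type $\theta\in\{0,1\}$, where $nd^2\le\frac14$. In each round the policy draws a fair sign $a$ and the environment draws a fair sign $o$. Both are visible. Every node $u$ of the resulting $4$-ary tree carries a hidden sign $\xi_u$. A hidden position $X$ starts at $0$ and, at node $u$, moves by
\[
d\,\xi_u\,a\quad\text{if }\theta=1,\qquad\qquad d\,\xi_u\,o\quad\text{if }\theta=0.
\]
In one last round the environment draws $R\sim\mathrm{Bernoulli}(\psi(X))$, where $\psi(x)=\frac12+\frac14\sin x$. The type decides who moves the value. A \emph{query} chooses any leaf of the tree and observes a fresh reward there.

\begin{lemma}[Information per query]
\label{lem:walk}
Let $\theta$ and all the signs $\xi_u$ be independent and uniform. Suppose an adaptive strategy stops after $N_*\le N$ queries, and let $\zeta=\E[2\theta-1\mid\text{transcript}]$. Then
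\[
\E\zeta^2\;\le\;Cd^2\log^2(2nN)\;\E N_* .
\]
\end{lemma}

\begin{proof}
Appendix~\ref{app:walk}.
\end{proof}

The difficulty is adaptivity. An algorithm can branch repeatedly and follow the more promising child, so that small differences between the two types accumulate along its path. We couple the types along a heavy-path decomposition \cite{sleator} of the algorithm's own tree, and change the coupling as the tree grows. Each change is a reflection, and its effect on the Hellinger affinity is of second order.

We then place many walks side by side and ask for the fraction of type $1$. This outer step follows the lower bound for mixtures of coins \cite{lee}.

\begin{proposition}[Hard family]
\label{prop:family}
Let $nd^2\le\frac14$ and $q\in(0,1]$. There is a family of MDPs with horizon $n+2$, binary rewards and success probability $q/2$ such that:
\begin{enumerate}[label=(\alph*), leftmargin=*]
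\item every member has $\rho(N')\le C\big((qN')^{-1/2}+n\chi_{N'}(d)\big)$ for all $N'$;
\item every algorithm with budget $N$ has, on some member and with probability at least $\frac13$, an error in the policy share of at least
\[
c\,nd^2\min\Big\{1,\ \max\Big\{\frac1{\sqrt{qN}},\ \frac1{d\sqrt N\log(2nN)}\Big\}\Big\}.
\]
\end{enumerate}
\end{proposition}

\begin{theorem}[Optimality for every profile]
\label{thm:lower}
Let $\M$ be any MDP, with horizon $T$, return variance $v$ and rate $\rho_\M$. Let $\mathcal C(\M)$ be the class of MDPs of horizon at most $T/v$ whose rate is at most $C\rho_\M(N')$ at every budget $N'$. For every $N$, every algorithm with budget $N$ satisfies, on some member of $\mathcal C(\M)$,
\[
\Prob\big(|\hat\alpha-\alpha|\ge c\,\rho_\M(N)/L^2\big)\;\ge\;\tfrac13 .
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:lower} proves both statements.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the minimax error over $\mathcal C(\M)$ is $\rho_\M(N)$ up to powers of $L$. One algorithm attains it for all of these classes.

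\begin{corollary}[Length and rarity add]
\label{cor:binary}
Let $T\ge3$, $P\le\frac12$ and $\varepsilon\le c$. Over MDPs with horizon $T$, binary rewards and success probability $P$, the number of rollouts needed to estimate the policy share to within $\varepsilon$ with probability $0.9$ is
\[
\widetilde\Theta\Big(\frac{T+1/P}{\varepsilon^2}\Big),
\]
where $\widetilde\Theta$ hides powers of $\log(T/(P\varepsilon))$.
\end{corollary}

\begin{proof}
Appendix~\ref{app:examples} shows that $\Teff\le32T\log(1/P)$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, use Proposition~\ref{prop:family} with $q=2P$, $n=T-2$ and $d=1/(2\sqrt n)$.
\end{proof}

The gain from $T$ to $\Teff$ is available only to schemes that react to rewards.

\begin{proposition}[Reward-blind branching is linear]
\label{prop:blind}
Suppose an algorithm chooses the starting points of its rollouts without looking at terminal outcomes. If it estimates the policy share to within $1/40$ with probability $\frac23$ on all MDPs with horizon $T$, $v=\frac14$ and $\Teff\le7$, then $N\ge(T-1)/3$.
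\end{proposition}

\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

\section{Algorithmic Implications}
\label{sec:implications}

\paragraph{Effective horizons.}
Appendix~\ref{app:examples} derives the following bounds, with $P\le\frac12$. The algorithm does not need to know which row applies.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Structure} & \textbf{Bound on $\Teff$}\\
\midrule
Binary reward with success probability $P$ & $32\,T\log(1/P)$\\
On average, at most $k$ steps change the value & $k/v$\\
Every step has conditional variance $0$ or at least $\tau$ & $1/\tau$\\
Survival chain with success probability $P$ & $16\log^2(1/P)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Small policy variance does not imply high cost.}
Consider a survival chain in which every step, by the policy or by a tool, is fatal with probability $1/T$. Then $\sigpi\le1/T$ everywhere, and the discovery budget of \cite{li} for seeing a fatal action at a given state is of order $T$. Yet $\Teff=O(1)$, so polylogarithmically many rollouts attribute the variance to constant accuracy. Attribution is expensive when the value moves by many small amounts, as in the hidden walk.

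\paragraph{Limits of screening.}
Branching rules based on entropy \cite{bpo} or on Gini dispersion \cite{li} use logits and not rewards. Used alone, they fall under Proposition~\ref{prop:blind}. They need $\Omega(T)$ rollouts on instances where Theorem~\ref{thm:upper} needs $\operatorname{polylog}T$.

\paragraph{Finer attributions.}
The measure $\hat\nu$ is built without reference to $f$. The same weighted sample therefore estimates the share of one tool, of one agent in a team, or of the high-entropy tokens. Taking medians over $O(\log m)$ repetitions handles $m$ such questions at once.

\section{Conclusion}

The error of separating policy variance from environmental variance with $N$ rollouts is $\rho(N)$, up to logarithms. It is set by the variance of the return and by the sizes of the steps that carry it. The result has three limits. We have not optimized the logarithmic factors, and they are large. The optimality holds over the instances that share a profile, so a particular MDP may be easier. Finally, the algorithm needs a simulator that can restart with fresh environmental randomness. We leave open how far an approximate critic can lower the rate.

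\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:coarse}}
\label{app:coarse}

In all appendices, $\delta=N^{-1/2}$ and $\chi=\chi_N$, so that $\chi(x)=|x|\min\{|x|,\delta\}$.

\begin{proof}
Let $g(0)=0$, and let $g'(x)$ be $x$ clipped to $[-\delta,\delta]$. Then $\chi/2\le g\le\chi$. Since $|g'(x+y)-g'(x)|\le\min\{|y|,2\delta\}$,
\[
g(x+y)\le g(x)+g'(x)\,y+2\chi(y).
\]
Apply this with $x=V(u_t)-V(u_i)$ and $y=\Delta_t$. The linear term has mean zero. Summing over $t$ gives $\E g(V(u_j)-V(u_i))\le2\sum_{i\le t<j}\E\chi(\Delta_t)$, and $\chi\le2g$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}

Pad the trajectory with steps that do nothing, so that it has $2^J\le4T$ steps. Set
\[
\gamma=\frac1{100J},\qquad\kappa=1+10\gamma,\qquad\ell=C_0L,\qquad K=\lceil C_0\,\ell\gamma^{-4}\rceil,
\]
where $C_0$ is a large absolute constant. The letters $U,U_i$ denote fresh uniform variables on $(0,1)$. Let $\omega(s)=\min\{1,\sqrt{s/N}\}$. We analyze an \emph{ideal} sampler, which differs from the real one only when an empirical mean is unusually inaccurate.

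\begin{proposition}[Ideal sampler]
\label{prop:ideal}
The ideal sampler returns a step whose law is within total variation distance $1/(100N)$ of $\nu$. Its number of rollouts $S$ satisfies $\E\omega(S)\le CL^7\rho(N)$. Over any sequence of runs, the real and ideal samplers can be coupled to agree during the first $N$ rollouts, except with probability $1/(100N)$.
\end{proposition}

Theorem~\ref{thm:sample} follows by giving up after $N$ rollouts, because $\Prob(S>N)\le\E\omega(S)$ and $\rho(N)\ge\delta$.

\subsection{Labels}

A \emph{segment} at depth $j$ is the part of a trajectory over one of the $2^j$ dyadic intervals of length $2^{J-j}$. Its increment $Z$ is the difference of the values at its endpoints.

A \emph{label} for a segment is generated in stages $i=0,1,2,\dots$. Stage $i$ estimates $Z$ from $\lceil C\ell4^i/\gamma^2\rceil$ fresh rollouts at each endpoint. By Hoeffding's inequality, the error exceeds $\gamma2^{-i-1}$ with probability at most $e^{-\ell}$. The ideal sampler clips the estimate to within $\gamma2^{-i-1}$ of $Z$. The real sampler does not, and it gives up if an instruction below becomes undefined. There is no other difference between them. At most $N$ stages are completed within $N$ rollouts, which proves the last claim of Proposition~\ref{prop:ideal}. From now on we consider the ideal sampler.

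The label $z$ is the absolute value of the estimate at the first stage $i$ where this absolute value is at least $2^{-i}$. If there is no such stage, then $Z=0$ and we set $z=0$. Stopping at stage $i$ implies $|Z|\ge2^{-i-1}$, so in all cases
\begin{equation}
(1-\gamma)|Z|\le z\le(1+\gamma)|Z|.
\label{eq:label}
\end{equation}
If stage $i$ passes without stopping, then $z<2^{1-i}$.

Labels are evaluated lazily, as in the series method for random variates \cite{devroye}. To \emph{resolve} a label at $r\in(0,2]$ is to run its stages until it stops or until $2^{1-i}\le r$. We then know either the label itself or that it is less than $r$. This takes at most $\Lambda/r^2$ rollouts, where $\Lambda=C\ell/\gamma^2=O(L^3)$. Different labels use independent rollouts.

Let $x,y,z$ be labels of the left half, the right half and the whole of a segment. Define
\[
D=\{x\le\gamma y\},\qquad\varphi=z^2\one_{D^c}+3xy\,\one_D\;\le\;4 .
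\]
Put $\beta=(1+\gamma)/(1-\gamma)$. By \eqref{eq:label}, $z\le\beta(x+y)$ and $y\le\beta(x+z)$. Hence
\begin{equation}
\max\{x,y\}\ge z/3,\qquad\text{and on }D:\quad(1-3\gamma)y\le z\le2y,\quad y^2+\varphi\le\kappa z^2 .
\label{eq:tri}
\end{equation}

Now fix the left half and its label $x$. Let $\E_*$ average over a fresh right half and fresh labels $y,z$, and set
\[
\Phi=\E_*\varphi,\qquad b=x^2+\E_*[y^2;D^c].
\]
Under $\E_*$ the right increment is centered, and on $D$ it is at least as large as the left increment in absolute value. Lemma~\ref{lem:balance} and \eqref{eq:label} therefore give
\begin{equation}
x^2\le b\le\beta^2\Phi .
\label{eq:fund}
\end{equation}

\subsection{The sampler}

The sampler repeats independent \emph{attempts} until one succeeds. An attempt consists of a start, $J$ descents and a finish. Between these parts it holds one segment with a known positive label.

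\emph{Start.} Draw a full trajectory. Keep it if its label satisfies $z^2\ge4U$, and fail otherwise. This is decided by resolving $z$ at $2\sqrt U$.

\emph{Descent.} Given a segment with label $z$, attach fresh labels $x,y$ to its halves and draw $U$.
\begin{itemize}[leftmargin=*]
\item If $U\le\varphi/(\kappa z^2)$, discard the right half and call Refresh.
\item If $D$ holds and $U>1-y^2/(\kappa^2z^2)$, move to the right half, with label $y$.
\item Otherwise fail.
\end{itemize}
The first two cases are disjoint by \eqref{eq:tri}. To decide among the cases, resolve $x$ and $y$ at $\gamma Uz/4$. If $x$ remains unknown, then $y\ge z/3$ is known, $D$ holds, and $\varphi=3xy<Uz^2$ rules out the first case. If $y$ remains unknown, then $x\ge z/3$ is known, $D$ fails, and $\varphi=z^2$. So the case is always determined, and Refresh is called only with a known $x>0$.

\emph{Refresh.} This uses only the left half and $x$.
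\begin{enumerate}[leftmargin=*]
\item Candidate $0$ is the left half, with label $x$ and weight $w_0=x^2$. Candidates $1,\dots,K$ are fresh right halves, drawn from the midpoint, with labels $y_i$ and weights
\[
w_i=\frac{x^2}{\gamma^2K}\,\one\big\{x\sqrt{U_i}\le\gamma y_i<x\big\}.
\]
Resolving $y_i$ at $x\sqrt{U_i}$ determines $w_i$, and reveals $y_i$ whenever $w_i>0$.
\item Flip the following coin until it has shown $K$ heads, and let $G$ be the number of flips divided by $4K$. A flip draws a fresh right half, fresh labels $y,z$ and a fresh $U$. It shows heads if $\varphi\ge4U$.
\item If $G\sum_iw_i>\kappa$, fail. Otherwise move to candidate $i$ with probability $Gw_i/\kappa$, and fail with the remaining probability.
\end{enumerate}
A flip is decided by resolving $y$ and $z$ at $\sqrt U$. This is immediate if $y$ becomes known. If not, then $y<\sqrt U$, and on $D$ both $\varphi<4U$ and $z<2\sqrt U$. In that case the coin shows heads exactly when $z\ge2\sqrt U$.

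\emph{Finish.} The segment is now one step, with increment $\Delta$ and label $z$. Form two independent unbiased estimates $\hat\Delta_1,\hat\Delta_2$, each from $\lceil C\ell/z^2\rceil$ rollouts at each endpoint. Return the step with probability $\hat\Delta_1\hat\Delta_2/(4z^2)$, clipped to $[0,1]$. Otherwise fail.

\subsection{The law of the output}

Define a measure $\mu_j$ on labelled segments as follows. Take the joint law of an on-policy segment and its label $z$, multiply it by $z^2$, and sum over the intervals at depth $j$. We claim that the sub-probability law of what an attempt holds at depth $j$ lies between
\begin{equation}
(1-3e^{-\ell})^j\,\frac{\mu_j}{4\kappa^{2j}}\qquad\text{and}\qquad\frac{\mu_j}{4\kappa^{2j}} .
\label{eq:invariant}
\end{equation}
For $j=0$ this is the definition of the start. For the induction, it suffices to show that a descent maps $\mu_j$ to a measure between $(1-3e^{-\ell})\kappa^{-2}\mu_{j+1}$ and $\kappa^{-2}\mu_{j+1}$. Fix an interval, the left half and $x$. Then $\mu_j$ gives the right half and $(y,z)$ density $z^2$ with respect to $\E_*$.

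\emph{Step 1: the descent.} Direct moves give right halves density $y^2\one_D/\kappa^2$. Refresh is called with total mass $\Phi/\kappa$.

\emph{Step 2: Refresh without its overflow test.} The coin has bias $\Phi/4$, so $\E G=1/\Phi$, and $G$ is independent of the candidates. Given candidate $i\ge1$ and its label, $w_i$ has mean $y_i^2\one\{\gamma y_i<x\}/K$. So the left half receives mass $(\Phi/\kappa)\cdot x^2/(\kappa\Phi)=x^2/\kappa^2$, and right halves receive density $y^2\one_{D^c}/\kappa^2$. Together with Step 1, this is exactly $\kappa^{-2}\mu_{j+1}$.

\emph{Step 3: the overflow test.} The sum $\sum_iw_i$ has mean $b$, and each of its random terms is at most $b/(\gamma^2K)\le\gamma b/2$. By Bernstein's inequality, even conditionally on one candidate and its weight, the sum exceeds $(1+\gamma)b$ with probability at most $e^{-c\gamma^4K}\le e^{-\ell}$. By the Chernoff bound, $\Prob(\Phi G>1+\gamma)\le e^{-2\ell}$. Since $\E(\Phi G)^2\le2$, we get $\E[\Phi G;\Phi G>1+\gamma]\le2e^{-\ell}$. Outside these two events, \eqref{eq:fund} gives $G\sum_iw_i\le(1+\gamma)^2\beta^2\le\kappa$. The test therefore removes at most a fraction $3e^{-\ell}$ of each candidate's mass. This proves \eqref{eq:invariant}.

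\emph{Step 4: the finish.} Before clipping, the acceptance probability has mean $\Delta^2/(4z^2)\ge\frac15$ and second moment $O(1)$. Clipping occurs only if an estimate errs by more than $z/2$, which has probability at most $e^{-2\ell}$. By Cauchy--Schwarz, clipping changes the mean by a factor $1+O(e^{-\ell})$.

An attempt thus returns steps according to a measure whose density with respect to $\nu$ is
\[
\big(1+O(Je^{-\ell})\big)\,\frac{v}{16\kappa^{2J}} .
\]
This proves the first claim of Proposition~\ref{prop:ideal}. Since $\kappa^{2J}\le e^{1/5}$, the expected number of attempts is at most $C/v$.

\subsection{The cost}

The function $\omega$ is concave and subadditive. Its value at a sum does not change if each term is first truncated at $N$. We also use
\begin{equation}
\E\min\{A/U,N\}\le CAL\quad(A\ge c),\qquad\E\min\{1,t/U\}\le CL\min\{1,t\}\quad(t\ge\delta).
\label{eq:trunc}
\end{equation}

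\emph{Starts.} A start has expected truncated cost at most $C\Lambda L$. By Wald's identity and Jensen's inequality, all starts together contribute at most $\omega(C\Lambda L/v)\le CL^2/\sqrt{vN}$ to $\E\omega(S)$.

For the other parts we apply $\omega$ to each part separately, and first consider a single attempt.

\emph{Descents and the finish.} Excluding Refresh, a descent costs at most $C\Lambda/(\gamma Uz)^2$. By \eqref{eq:trunc}, given $z$, the mean of $\omega$ at this cost is at most $CL^{7/2}\min\{1,\delta/z\}$. The same bound holds for the finish. We have $z^2\min\{1,\delta/z\}=\chi(z)\le C\chi(Z)$. By \eqref{eq:invariant} and Lemma~\ref{lem:coarse}, each depth contributes at most $CL^{7/2}\Gamma_N$.

\emph{Refresh.} The candidates have expected truncated cost at most $CK\Lambda L/x^2$. So do the coin flips, by Wald's identity, because their expected number is $4K/\Phi\le CK/x^2$ by \eqref{eq:fund}. By Jensen's inequality, one call contributes at most $CL^{9/2}\min\{1,\delta/x\}$.

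By \eqref{eq:invariant}, calls occur with density at most $\varphi$ with respect to the on-policy law of the labelled segment. Off $D$ we have $y<x/\gamma$, so in all cases $\varphi\le C\gamma^{-1}x(x+y)$. Considering $y\le x$ and $y>x$ separately gives $\min\{x,\delta\}\,y\le\chi(x)+\chi(y)$. Hence
\[
\varphi\,\min\{1,\delta/x\}\;\le\;C\gamma^{-1}\min\{x,\delta\}\,(x+y)\;\le\;CL\big(\chi(x)+\chi(y)\big).
\]
By \eqref{eq:label} and Lemma~\ref{lem:coarse}, each depth contributes at most $CL^{11/2}\Gamma_N$.

\emph{Total.} Sum over the $O(L)$ depths, and then over the attempts by Wald's identity:
\[
\E\omega(S)\le\frac{CL^2}{\sqrt{vN}}+\frac{CL^{13/2}\,\Gamma_N}{v}.
\]
Since also $\omega\le1$, this proves Proposition~\ref{prop:ideal}. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
A \emph{trial} draws $B=\min\{N,\lfloor U^{-2}\rfloor\}$, so that $\Prob(B\ge s)=s^{-1/2}$ for integers $1\le s\le N$. It runs the sampler for at most $B$ rollouts. If the sampler finishes after $S\le B$ rollouts, the trial records its output $e$ with weight $w=\sqrt S$. Otherwise $w=0$. The algorithm runs trials until the budget is spent, and discards the trial that is cut off. It returns the normalized weighted empirical measure, or any step if all weights vanish.

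We analyze an infinite i.i.d.\ sequence of ideal trials. Let
\[
r=\E\omega(S)\ge\delta,\qquad m=r\sqrt N=\E\sqrt{\min\{S,N\}} .
\]
We show that the error is $O(r)$ with probability $0.9$, so we may assume $r\le10^{-3}$. Since $B$ is independent of the run,
\[
\E[wf(e)]=\E[f(e);S\le N],\qquad\E w^2\le m,\qquad\E\min\{S,B\}=\sum_{s\le N}\frac{\Prob(S\ge s)}{\sqrt s}\le2m .
\]
As $\Prob(S>N)\le r$, Proposition~\ref{prop:ideal} gives $|\E[wf(e)]-\nu(f)|\le2r$ and $|\E w-1|\le r$.

Put $k_0=\lfloor N/(100m)\rfloor\ge N/(200m)$. By Markov's inequality, at least $k_0$ trials are completed within the budget with probability $0.98$. Running averages of i.i.d.\ variables form a reverse martingale, so Doob's inequality gives
\[
\Prob\Big(\sup_{k\ge k_0}\Big|\frac1k\sum_{i\le k}w_if(e_i)-\E[wf(e)]\Big|>100r\Big)\le\frac{m}{k_0(100r)^2}\le0.02 .
\]
The same holds with $f=1$. The real and ideal runs differ with probability at most $0.01$. So with probability at least $0.9$, the ratio $\hat\nu(f)$ is within $Cr\le CL^7\rho(N)$ of $\nu(f)$.
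\end{proof}

\section{Proof of Lemma~\ref{lem:walk}}
\label{app:walk}

\begin{proof}
By conditioning on its internal randomness, assume that the strategy is deterministic and that $N_*\ge1$. In this proof $\ell=\log(2nN)$. Let $\Prob_\theta$ be the joint law of the transcript $h$ and the signs $\xi$ given the type, and let $p_\theta(h)$ be its first marginal. Then
\begin{equation}
\E\zeta^2=\sum_h\frac{(p_1-p_0)^2}{2(p_1+p_0)}\le2\Big(1-\sum_h\sqrt{p_0p_1}\Big).
\label{eq:hell}
\end{equation}

\emph{Step 1: heavy children.} Let $W_u$ count the queries announced so far that pass through node $u$. Every visited internal node has one \emph{heavy} child, and edges to its other children are \emph{light}. When a query is announced, and before it is answered, we update the counts and then the heavy children. A node visited for the first time takes the child on the query's path. A node $u$ visited before \emph{switches} to a light child $u'$ if $W_{u'}>\frac23W_u$.

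After the update, every light edge has $W_{u'}\le\frac23W_u$. So a path to a visited node has at most $\log_{3/2}N$ light edges, and a query meets at most $1+\log_{3/2}N$ light edges on arrival.

Consider a switch to $u'$, with current total $W_u$. When $u'$ last became light, its count was less than $W_u/3$. Hence at least $W_u/3$ queries have since arrived through that light edge. Charging the switch to those arrivals gives
\begin{equation}
\sum_{\text{switches}}W_u\le C\ell N_* .
\label{eq:charge}
\end{equation}

\emph{Step 2: a coupling that depends on the transcript.} Let $\sigma_u=ao$ if the heavy child of $u$ is $(a,o)$, and let $\sigma_u=1$ if $u$ is unvisited. Type $0$ with signs $\xi$ and type $1$ with signs $\sigma\xi$ make the same move on every heavy edge. At the announced leaf, their positions therefore differ by at most $Cd\ell$.

For transcripts $h$ after a given number of rounds of querying, put $F_\theta(h,\xi)=\sqrt{\Prob_\theta(h,\xi)}$. Transcripts that have stopped are left unchanged. Define
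\[
\mathcal A=\sum_h\sum_\xi F_0(h,\xi)\,F_1\big(h,\sigma(h)\xi\big).
\]
Initially $\mathcal A=1$. At the end, $\mathcal A\le\sum_h\sqrt{p_0p_1}$ by Cauchy--Schwarz, because $\xi\mapsto\sigma(h)\xi$ is a bijection. By \eqref{eq:hell}, it suffices to bound the total decrease of $\mathcal A$ by $Cd^2\ell^2\,\E N_*$.

\emph{Step 3: answers.} Answering a query multiplies the term $(h,\xi)$ by the Hellinger affinity of two Bernoulli laws. Their parameters lie in $[\frac14,\frac34]$ and differ by at most $Cd\ell$, so this affinity is at least $1-Cd^2\ell^2$. Since $F_0F_1\le(F_0^2+F_1^2)/2$, all answers together decrease $\mathcal A$ by at most $Cd^2\ell^2\,\E N_*$.

\emph{Step 4: changes of the coupling.} Setting $\sigma_u$ at a first visit costs nothing, because $F_1(h,\cdot)$ does not yet depend on $\xi_u$. A switch at $u$ either leaves $\sigma$ unchanged or flips $\sigma_u$. We process switches one at a time. Let $O$ be the operator that flips the argument $\xi_u$ of a function. It is a self-adjoint involution, so $(I-O)^2=2(I-O)$. With $F=F_0(h,\cdot)$ and $G=F_1(h,\sigma\,\cdot)$, the decrease is
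\[
\langle F,(I-O)G\rangle=\tfrac12\big\langle(I-O)F,(I-O)G\big\rangle\le\tfrac14\sum_\theta\big\|(I-O)F_\theta(h,\cdot)\big\|^2 .
\]
The last step uses that sign flips commute. Each term on the right involves only one type, and does not involve the coupling.

Let $\lambda_u$ be the log-likelihood ratio of $h$, under type $\theta$, between $\xi$ and $\xi$ with $\xi_u$ flipped. For $p,p'>0$ we have $(\sqrt p-\sqrt{p'})^2\le(p+p')\min\{1,\log^2(p/p')\}$, and $\lambda_u^2$ is unchanged by the flip. So all switches together decrease $\mathcal A$ by at most
\begin{equation}
\frac12\sum_\theta\E_\theta\sum_{\text{switches}}\min\{1,\lambda_u^2\},
\label{eq:switch}
\end{equation}
where $\lambda_u$ is evaluated at the time of the switch.

\emph{Step 5: concentration.} Fix $\theta$ and $\xi$. Flipping $\xi_u$ moves each leaf below $u$ by $2d$ and leaves the other leaves unchanged. So each answer below $u$ changes $\lambda_u$ by at most $Cd$, with conditional mean in $[0,Cd^2]$. Condition on the history at the first visit to $u$. By Azuma's inequality, the value after $k$ answers below $u$ satisfies
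\[
|\lambda_u|\le Cd\sqrt{k\ell}+Cd^2k
\]
except with probability $(2nN)^{-6}$. At most $nN$ internal nodes are visited, and $k\le N$. So the bound holds for all $u$ and $k$ except with probability $nN^2(2nN)^{-6}$.

When it holds, $\min\{1,\lambda_u^2\}\le Cd^2\ell W_u$, as one sees by treating $d^2k\ge1$ and $d^2k<1$ separately. By \eqref{eq:charge}, the inner sum in \eqref{eq:switch} is then at most $Cd^2\ell^2N_*$. When it fails, there are still at most $nN$ switches, each with $\lambda_u^2\le Cd^2N^2$, so this case contributes at most $Cd^2$. Thus \eqref{eq:switch} is at most $Cd^2\ell^2\,\E N_*$.
\end{proof}

\section{The Lower Bounds}
\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:family}}

\begin{proof}
In the first round there is one action. With probability $1-q$ the environment moves to an absorbing state with reward $0$. Otherwise it enters one of $m$ hidden walks, chosen uniformly, and shows its index. Members of the family differ in the types and signs of the walks. The first and last rounds have no policy variance.

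In every walk the final position is $d$ times a sum of $n$ independent fair signs. So the success probability is $q/2$, $v\in[q/4,q/2]$, and
\[
s\triangleq\Var\psi(X)=\frac{1-\cos^n(2d)}{32}\ge\frac{1-e^{-2nd^2}}{32}\ge\frac{nd^2}{32}.
\]
A walk of type $1$ has total policy variance $s$, and a walk of type $0$ has none. If $\bar\theta$ is the fraction of walks of type $1$, then $\alpha=(qs/v)\,\bar\theta$, with $qs/v\ge2s$.

\emph{(a)} The first and last rounds each have $\E|\Delta|\le q$. Within a walk, at most $n$ other steps change the value, each by at most $d$. Hence $\Gamma_{N'}\le2q/\sqrt{N'}+qn\chi_{N'}(d)$, which gives (a).

\emph{(b)} Draw all signs independently and uniformly. Let the types be i.i.d.\ $\mathrm{Bernoulli}(\frac12)$ under $\Prob$, and i.i.d.\ $\mathrm{Bernoulli}(\frac12+\eta)$ under $\Prob'$, where $\eta\le\frac14$. A rollout amounts to at most one query to one walk.

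Let $\zeta_i$ be the posterior mean of $2\theta_i-1$ under $\Prob$. It depends only on the queries to walk $i$ and their answers. The likelihood ratio of the transcript under $\Prob'$ to that under $\Prob$ is $\prod_i(1+2\eta\zeta_i)$. We have $\E\zeta_i=0$, and $-\log(1+t)\le-t+t^2$ for $|t|\le\frac12$. So the laws of the transcript satisfy
\[
\mathrm{KL}(\Prob\,\|\,\Prob')\le4\eta^2\sum_i\E\zeta_i^2 .
\]
We bound this sum in two ways. First, $\zeta_i=0$ unless walk $i$ is entered, and the expected number of walks entered is at most $qN$. Second, treating everything outside walk $i$ as internal randomness turns the algorithm into a strategy for that walk. Lemma~\ref{lem:walk} applies to it, and the query counts of the walks sum to at most $N$. Therefore
\[
\mathrm{KL}(\Prob\,\|\,\Prob')\le C\eta^2N\min\{q,\ d^2\log^2(2nN)\}.
\]
Let $\eta$ be a small constant times the minimum displayed in (b). By Pinsker's inequality, the two transcript laws are then within total variation distance $0.1$.

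Take $m$ so large that $\bar\theta$ is within $\eta/4$ of its mean with probability $0.99$ under each prior. Suppose the error were below $s\eta/2$ with probability at least $\frac23$ on every member. Thresholding the estimate would then identify each prior with probability at least $0.65$. This needs total variation distance at least $0.3$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The quantities $T,v,\Gamma$ refer to $\M$. Note that $v\le\frac14$.

First use Proposition~\ref{prop:family} with $q=v$, $n=1$ and $d=\frac12$. By (a) this family lies in $\mathcal C(\M)$, and by (b) it forces error $c\min\{1,(vN)^{-1/2}\}$. This proves the theorem if $vN\le1$. It also does so if $\Gamma_N/v\le C_1L\delta$, where $C_1$ is a large constant. Assume that neither holds.

Increments of size at most $v/(2T)$ contribute at most $\delta v$ to $\Gamma_N$. The others fall into $O(\log(T/v))=O(L)$ dyadic classes $|\Delta|\in(d,2d]$ with $d\le\frac12$. So some class, with expected number of steps $k\le2T$, has $k\chi_N(d)\ge c\Gamma_N/L$. Since $\chi_N(d)\le\delta$, a large enough $C_1$ ensures $k\ge4v$. Also $kd^2\le v$, and $k\chi_{N'}(d)\le\Gamma_{N'}$ for every $N'$.

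Use Proposition~\ref{prop:family} with this $d$, with $q=v$, and with $n=\lfloor k/(4v)\rfloor$. Then $nd^2\le\frac14$ and $n+2\le T/v$. By (a) the family lies in $\mathcal C(\M)$. Since $\log(2nN)\le2L$, part (b) forces error at least
\[
c\,n\chi_N(d)/L\;\ge\;c\,\Gamma_N/(vL^2).
\]
One of the two families therefore forces error $c\rho_\M(N)/L^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:blind}}

\begin{proof}
Take one hidden walk with $n=T-1$ rounds and uniform signs, modified so that the position moves only in round $t^*$, by $d=\frac12$. Let $t^*$ be uniform. Then $v=\frac14$ and $\sum_t\E|\Delta_t|\le\frac18+\frac12$, so $\Teff\le7$. The policy share is $0$ for type $0$ and $\frac14\sin^2\frac12>\frac1{20}$ for type $1$.

The tree of visible signs that the algorithm generates is independent of $(t^*,\theta,\xi)$. It has fewer than $N$ nodes with more than one child. With probability at least $1-N/n$, none of them lies in round $t^*$. In that case the moves at the visited nodes of round $t^*$ are independent fair signs under both types, so the rewards have the same law. The total variation distance between the types is thus at most $N/n$. The assumed accuracy requires it to be at least $\frac13$.
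\end{proof}

\section{Effective Horizons: Derivations}
\label{app:examples}

\emph{Binary rewards.} Write $M_t=V(u_t)$, and read $0/0$ as $0$. The inequality $y\log(y/x)-y+x\ge(y-x)^2/(2(x+y))$ and the martingale property give
\[
\sum_t\E\frac{\Delta_t^2}{M_t+M_{t+1}}\le2\big(\E[R\log R]-P\log P\big)=2P\log(1/P).
\]
Also $\sum_t\E(M_t+M_{t+1})=4TP$. By Cauchy--Schwarz, $(\sum_t\E|\Delta_t|)^2\le8TP^2\log(1/P)$. Finally, $v\ge P/2$.

\emph{Few moving steps.} By Cauchy--Schwarz, $(\sum_t\E|\Delta_t|)^2\le v\sum_t\Prob(\Delta_t\ne0)\le kv$.

\emph{Critical steps.} If $\sigma_t^2=\E[\Delta_t^2\mid u_t]$ is $0$ or at least $\tau$, then $\E[|\Delta_t|\mid u_t]\le\sigma_t\le\sigma_t^2/\sqrt\tau$. Hence $\sum_t\E|\Delta_t|\le v/\sqrt\tau$.

\emph{Survival chains.} Step $t$ is survived with probability $p_t$, and the reward is $1$ if all steps are survived, so $P=\prod_tp_t$. The negative part of $\Delta_t$ has mean $(1-p_t)P$. Hence $\sum_t\E|\Delta_t|=2P\sum_t(1-p_t)\le2P\log(1/P)$, and again $v\ge P/2$.

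\end{document}
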